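# Attracting Cycles of Short-term Recurrence Anderson Mixing and Its Tolerance to Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term recurrence Anderson mixing (ST-AM) keeps two pairs of vectors and still reproduces the full-memory Anderson mixing (AM) on strongly convex quadratics. We ask how much of this survives a fixed symmetric positive definite preconditioner $M$. We study the method with $s\ge2$ stored pairs and Euclidean inner products, in exact arithmetic and without restarts, damping or regularization. Let the preconditioned Hessian have its spectrum in $[1/\kappa,1]$. Barring breakdown, the method converges whenever $\mathrm{cond}(M)\le1+2/\sqrt\kappa$. We prove that this is sharp up to an absolute constant $C$. For every $s$ and all $\kappa\ge\kappa_0(s)$, there is an open set of problems and starting points with $\mathrm{cond}(M)\le1+C/\sqrt\kappa$ on which the iterates approach a cycle and the residual never drops below 99% of its initial norm. The full-memory AM solves these problems in $s+3$ steps. Storing more pairs therefore improves the tolerance by at most a constant factor, whereas restarted AM with $s$ pairs tolerates $\mathrm{cond}(M)\le1+2s/\sqrt\kappa$. If $\kappa$ is unrestricted, a preconditioner arbitrarily close to the identity can cause failure with probability arbitrarily close to one over a random right-hand side.

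## 1 Introduction

Anderson mixing (Anderson, 1965) accelerates a fixed-point iteration by extrapolating from its history. On linear problems, the full-memory AM is essentially GMRES (Walker & Ni, 2011), and its storage grows with every step. Wei, Bao & Liu (2022) removed this growth for strongly convex quadratics. Their ST-AM orthogonalizes each new residual difference against two stored ones. Their Theorem 1 shows that it produces the iterates of the full-memory AM, so it terminates finitely and has the optimal dependence on the condition number.

The most useful extension of this theorem would cover preconditioning. Wei et al. (2022, Appendices A.3 and B.2) propose two ways to include it: put the preconditioner in the mixing step, or treat an existing solver as a black box to be accelerated. Both keep the Euclidean inner product, and their equivalence theorem covers neither.

For the full-memory AM, this choice of inner product does little harm. The Chebyshev bound for the preconditioned spectrum holds up to a factor $\sqrt{\mathrm{cond}(M)}$. One might hope for a similar bound for ST-AM, at least when $M$ is close to the identity or when a few more pairs are stored. We show that no such bound exists, because convergence itself is lost.

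Our contributions are the following. They concern ST-AM with $s\ge2$ pairs, in exact arithmetic and without restarts, damping or regularization.

1. We determine how much preconditioning ST-AM tolerates. For preconditioned spectra in $[1/\kappa,1]$, with $\kappa$ large in terms of $s$, the largest safe value of $\mathrm{cond}(M)-1$ is $\Theta(\kappa^{-1/2})$. The failures are attracting cycles, so they persist under small changes of the problem and of the starting point.

2. The constants in this threshold do not depend on $s$. Restarted AM with the same number of pairs has a tolerance of at least $2s/\sqrt\kappa$, barring breakdown. For large $s$, carrying the history forward by a short recurrence is thus less robust than discarding it.

3. Failure can be typical. For any $\chi>1$ and $\delta>0$, we construct an ill-conditioned quadratic and a preconditioner with $\mathrm{cond}(M)\le\chi$ for which ST-AM fails on a fraction $1-\delta$ of all initial residual directions.

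## 2 Related Work

The closest work is Wei et al. (2022). Wei et al. (2023) prove local accelerated rates for restarted short-term methods when the Jacobian is symmetric positive definite (SPD). Tang et al. (2024) study a related truncated Gram–Schmidt scheme, which also reduces to a short recurrence in the symmetric linear case. These equivalence results require symmetry in the inner product that the algorithm uses.

It is classical that an optimal short recurrence needs an inner product matched to the operator (Faber & Manteuffel, 1984; Ashby et al., 1990). That theory explains why optimality is lost, but not whether a mismatched method converges. Truncated and restarted minimal residual methods converge if the symmetric part of the matrix is positive definite (Eisenstat et al., 1983). Otherwise they may stagnate, and Embree (2003) gives small examples for restarted GMRES. For a product of two SPD matrices, definiteness of the symmetric part can first be lost at the scale $\kappa^{-1/2}$ (Strang, 1962). So this scale is known as a limit of the standard proofs. Our result is that ST-AM actually fails there, robustly and for every memory size.

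AM has other known failures. The full-memory method breaks down if GMRES stagnates exactly (Walker & Ni, 2011; Potra & Engler, 2013), and ill-conditioned eigenvectors can make GMRES itself slow (Greenbaum et al., 1996). In our main examples, the eigenvectors are nearly orthogonal and the full-memory AM succeeds. On nonlinear maps, windowed AM can cycle (Mai & Johansson, 2020) or diverge (Quartz et al., 2026). Directions that run cyclically through an orthonormal set also appear in the slow-convergence examples of Lerman & Zhang (2026) and Kuruzov et al. (2026). We know of no earlier proof that ST-AM has attracting cycles on a quadratic.

## 3 Methodology

We minimize $f(x)=\frac12x^{\mathrm T}Ax-b^{\mathrm T}x$ over $\mathbb R^d$, where $A\succ0$, and write $r_k=b-Ax_k$. Norms are Euclidean unless stated otherwise.

### 3.1 The preconditioned short-term recurrence Anderson mixing

Fix $s\ge2$ and $M\succ0$. The method ST-AM($s$) starts with empty matrices $P_0,Q_0$. For $k\ge1$ it sets $p=x_k-x_{k-1}$, $q=r_k-r_{k-1}$, and

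$$\tilde p=p-P_{k-1}Q_{k-1}^{\mathrm T}q,\qquad \tilde q=q-Q_{k-1}Q_{k-1}^{\mathrm T}q,\qquad (p_k,q_k)=(\tilde p,\tilde q)/\|\tilde q\|.\tag{1}$$

The matrices $P_k,Q_k$ hold the latest $\min\{k,s\}$ pairs. For $k\ge0$, the update is

$$\bar x_k=x_k-P_kQ_k^{\mathrm T}r_k,\qquad \bar r_k=r_k-Q_kQ_k^{\mathrm T}r_k,\qquad x_{k+1}=\bar x_k+M\bar r_k.\tag{2}$$

The basic ST-AM of Wei et al. (2022), with a constant mixing parameter, is the case $s=2$, $M=\beta I$. The case $s=\infty$ is the full-memory AM. *Restarted AM($s$)* performs the steps $k=0,\dots,s$ and then starts afresh from $x_{s+1}$.

A run *breaks down* if $\tilde q=0$ before the solution is found. A run is *trapped* if it never breaks down and, for every $k$, the subsequence $(x_{k+j(s+1)})_{j\ge0}$ converges to a point other than the minimizer.

For $\kappa>1$, let $\mathcal P(\kappa,\chi)$ be the set of SPD pairs $(A,M)$ such that $\mathrm{cond}(M)\le\chi$ and the spectrum of $B:=AM$ lies in $[1/\kappa,1]$. On this class the plain iteration $x\mapsto x+M(b-Ax)$ always converges. Barring breakdown, the full-memory AM satisfies the standard GMRES bound

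$$\|\bar r_k\|\le2\sqrt\chi\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|r_0\|.\tag{3}$$

**Remark 1.** The black-box form applies the unpreconditioned method, with $\beta=1$, to $g(x)=x+M(b-Ax)$. Its residuals obey the same recursion with $B=MA$. The two forms produce the same set of matrices $B$ (Appendix A.1), so our results hold for both. An orthogonal change of variables also makes $M$ diagonal in any example.

### 3.2 Preconditioners that are safe

The first theorem uses standard arguments and fixes the scale for the lower bound.

**Theorem 1.** *Let $(A,M)\in\mathcal P(\kappa,\chi)$, and consider a run without breakdown.*

*(i) If $\chi\le1+2/\sqrt\kappa$, then ST-AM($s$) satisfies $\|r_{k+1}\|\le(1-\frac1{2\kappa})\|r_k\|$.*

*(ii) If $\chi\le1+2s/\sqrt\kappa$, then each cycle of restarted AM($s$) multiplies the residual norm by at most $1-1/\kappa$.*

The proof is in Appendix B.1. Part (i) makes no use of the stored pairs, so one might expect it to be far from the truth.

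### 3.3 The threshold for failure

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $s\ge2$ there is $\kappa_0(s)$ such that, for each $\kappa\ge\kappa_0(s)$, a nonempty open set of triples $(A,M,r_0)$ in dimension $d=s+2$ satisfies:*

*(i) $(A,M)\in\mathcal P(\kappa,1+C/\sqrt\kappa)$;*

*(ii) ST-AM($s$) is trapped, and $\|r_k\|\ge\|\bar r_k\|\ge0.99\|r_0\|$ for all $k$;*

*(iii) the full-memory AM does not break down, and its iterate $x_{s+3}$ is the minimizer.*

The proof is in Appendix B.2. Define the *tolerance* of a method as the supremum of $\chi-1$ over those $\chi$ for which every run without breakdown on $\mathcal P(\kappa,\chi)$ converges to the minimizer.

**Corollary 1.** *For $s\ge2$ and $\kappa\ge\kappa_0(s)$, the tolerance of ST-AM($s$) lies between $2/\sqrt\kappa$ and $C/\sqrt\kappa$. The tolerance of restarted AM($s$) is at least $2s/\sqrt\kappa$.*

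**Remark 2.** The method is homogeneous in $r_0$, so trapped runs start arbitrarily close to the minimizer. The dependence of $\kappa_0$ on $s$ is unavoidable in Theorem 2, because the first $s$ steps obey (3).

**Remark 3.** The modified ST-AM of Wei et al. (2022) rejects a pair if $\|p-\tilde p\|>c_p\|p\|$ or $\|q-\tilde q\|>c_q\|q\|$. On each run of Theorem 2, $\|\tilde q\|/\|q\|$ is bounded away from zero. The test therefore never fires if $c_p\ge\mathrm{cond}(A)$ and $c_q<1$ is close enough to one. We make no failure claim for their restarted or regularized methods.

The dimension in Theorem 2 is the smallest possible for preconditioners near the identity.

**Proposition 1.** *If $d\le s+1$ and $\chi<2^{s+1}$, then every run of ST-AM($s$) on $\mathcal P(\kappa,\chi)$ without breakdown converges to the minimizer.*

### 3.4 Failure for most right-hand sides

The open set in Theorem 2 may be small. If we give up control of $\kappa$, a second construction traps most runs.

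**Theorem 3.** *Let $s\ge2$, $\chi>1$ and $\delta\in(0,1)$. There are a number $\kappa$, a pair $(A,M)\in\mathcal P(\kappa,\chi)$ in dimension $s+2$, and a unit vector $e$ with the following property. If $r_0$ is uniform on the unit sphere, then with probability at least $1-\delta$, ST-AM($s$) is trapped and $\|r_k\|\ge\frac12|e^{\mathrm T}r_0|$ for all $k$.*

This covers the usual test with $x_0=0$ and a standard Gaussian $b$. The proof is in Appendix B.3.

**Remark 4.** If $M$ is accessible, the classical remedy applies. Replacing the Euclidean inner products in (1) and (2) by $v^{\mathrm T}Mw$ gives the unpreconditioned method for $M^{1/2}AM^{1/2}$, and the equivalence with the full-memory AM returns. A black-box map does not supply this inner product.

## 4 An Explicit Example

We show the cycle behind Theorem 2 for the original case $s=2$. For small $\theta,\varepsilon>0$, let

$$B=\begin{pmatrix}\frac12&-\frac14&0&-\varepsilon\\-\frac14&\frac12&-\frac14&\frac\varepsilon2\\0&-\frac14&\frac12&-\frac\varepsilon{16}\\0&0&\theta\varepsilon&0\end{pmatrix}.$$

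Its eigenvectors are within $O(\varepsilon)$ of an orthonormal basis. Its eigenvalues are positive, and the smallest is approximately $\frac3{16}\theta\varepsilon^2$. The ratio between the orders $\varepsilon$ and $\varepsilon^2$ produces the scale $\kappa^{-1/2}$.

In the run below, the fourth coordinate of every residual equals $1$. The table gives the first three coordinates in units of $\varepsilon/16$.

| $k$ | $r_k$ | $Q_k$, up to signs | $\bar r_k$ |
|---|---|---|---|
| 0 | $(24,-4,0)$ | empty | $(24,-4,0)$ |
| 1 | $(27,-4,0)$ | $e_1$ | $(0,-4,0)$ |
| 2 | $(15,-10,0)$ | $e_1,e_2$ | $(0,0,0)$ |
| 3 | $(16,-8,1)$ | $e_2,e_3$ | $(16,0,0)$ |
| 4 | $(24,-4,1)$ | $e_3,e_1$ | $(0,-4,0)$ |
| 5 | $(15,-10,0)$ | $e_1,e_2$ | $(0,0,0)$ |

Step 5 repeats step 2. The method keeps rediscovering the direction it has just discarded, and never finds $e_4$.

At these exact data the full-memory AM would also break down, so the table alone proves little. The substance of Theorem 2 is that nearby runs of ST-AM are drawn into nearby cycles, while the breakdown of the full-memory AM disappears under perturbation.

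## 5 Conclusion

Without restarts, damping or regularization, ST-AM tolerates a preconditioner only up to $\mathrm{cond}(M)-1=\Theta(\kappa^{-1/2})$. This holds for each memory size once $\kappa$ is large, with constants independent of the memory size. Beyond this threshold, the equivalence with the full-memory AM cannot be replaced even by a guarantee of convergence. We have not determined the best constant $C$, or whether the accelerated rate survives below the threshold.

## References

- D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12, 1965.
- S. F. Ashby, T. A. Manteuffel, P. E. Saylor. A taxonomy for conjugate gradient methods. *SIAM J. Numer. Anal.*, 27, 1990.
- S. C. Eisenstat, H. C. Elman, M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM J. Numer. Anal.*, 20, 1983.
- M. Embree. The tortoise and the hare restart GMRES. *SIAM Review*, 45, 2003.
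- V. Faber, T. Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. *SIAM J. Numer. Anal.*, 21, 1984.
- A. Greenbaum, V. Pták, Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17, 1996.
- M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.
- I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
- G. Lerman, T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
- V. V. Mai, M. Johansson. Anderson acceleration of proximal gradient methods. *ICML*, 2020.
- F. A. Potra, H. Engler. A characterization of the behavior of the Anderson acceleration on linear problems. *Linear Algebra Appl.*, 438, 2013.
- T. Quartz, J. Liu, H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
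- W. G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 69, 1962.
- Z. Tang, T. Xu, H. He, Y. Saad, Y. Xi. Anderson acceleration with truncated Gram–Schmidt. *SIAM J. Matrix Anal. Appl.*, 45, 2024.
- H. F. Walker, P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 49, 2011.
- F. Wei, C. Bao, Y. Liu. A class of short-term recurrence Anderson mixing methods and their applications. *ICLR*, 2022.
- F. Wei, C. Bao, Y. Liu, G. Yang. Convergence analysis for restarted Anderson mixing and beyond. arXiv:2307.02062, 2023.

## A Additional Preliminaries

### A.1 The residual recursion

By induction, (1) gives $Q_k=-AP_k$. Hence $\bar r_k=b-A\bar x_k$. Since $r_k-\bar r_k\in\mathrm{range}(Q_k)$, we obtain

$$r_{k+1}=(I-B)\bar r_k,\qquad \tilde q=-(I-Q_kQ_k^{\mathrm T})B\bar r_k\quad\text{at step }k+1.\tag{4}$$

The residuals thus depend only on $(B,r_0)$, and (4) defines them for any matrix $B$. The signs of the $q_k$ are irrelevant. Any finite number of steps with $\tilde q\neq0$ depends continuously on $(B,r_0)$.

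Suppose $B=X\Lambda X^{-1}$ with $\Lambda$ positive and diagonal. Then

$$B=AM,\qquad A=X\Lambda X^{\mathrm T},\qquad M=(XX^{\mathrm T})^{-1},\qquad\mathrm{cond}(M)=\mathrm{cond}(X)^2.\tag{5}$$

Also, any product $AM$ equals $M'A'$ for the SPD pair $M'=M^{-1}$, $A'=MAM$. This justifies Remark 1.

**Lemma 1.** *Let $B$ be upper Hessenberg, and let $r_0=\sum_jy_je_j$ satisfy $Br_0=ce_1$ with $c\ne0$. Let $1\le k\le\min\{s,d\}$, and suppose $y_jB_{j+1,j}\ne0$ for all $j<k$. Then $q_j=\pm e_j$ for $j\le k$, and $\bar r_k=\sum_{j>k}y_je_j$.*

*Proof.* The case $k=1$ follows from (4). If the claim holds for $k$, then $B\bar r_k=ce_1-\sum_{j\le k}y_jBe_j$. This vector lies in $\mathrm{span}\{e_1,\dots,e_{k+1}\}$, and its coordinate $k+1$ is $-y_kB_{k+1,k}$. If that number is nonzero, (4) gives the claim for $k+1$. □

### A.2 A moving frame

In Appendices A.2, A.3, B.2 and B.3, we put $N=s+1$ and $d=N+1$. We identify $\mathbb R^N$ with $e_d^\perp$, and read the step index $i\in\{1,\dots,N\}$ cyclically.

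A *state with index $i$* consists of an orthogonal matrix $H=(h_1,\dots,h_N,n)$ and numbers $\eta$ and $\nu\ne0$ such that

$$Q_k=(h_{i+1},\dots,h_{i-1})\ \text{ up to signs, oldest first},\qquad\bar r_k=\nu(n+\eta h_i).$$

**Lemma 2.** *Given such a state, put $w=-B(n+\eta h_i)$ and assume $w^{\mathrm T}h_i\ne0$. Let $\phi=\arctan(w^{\mathrm T}n/w^{\mathrm T}h_i)$. The next step does not break down, and it leads to the state with index $i+1$ given by*

$$h_i'=h_i\cos\phi+n\sin\phi,\qquad n'=n\cos\phi-h_i\sin\phi,$$

$$\nu'=\nu(\cos\phi-\eta\sin\phi),\qquad\eta'=\frac{w^{\mathrm T}h_{i+1}}{\cos\phi-\eta\sin\phi},$$

*provided that the last denominator is nonzero. The other $h_j$ are unchanged.*

*Proof.* By (4), $\tilde q$ is the projection of $\nu w$ onto $\mathrm{span}\{h_i,n\}$, which is a nonzero multiple of $h_i'$. The vector $h_{i+1}$ leaves the memory. So $\bar r_{k+1}$ is the projection of $r_{k+1}=\nu(n+\eta h_i+w)$ onto $\mathrm{span}\{n',h_{i+1}\}$. The formulas follow because $w^{\mathrm T}n'=0$. □

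### A.3 Cycles and their attraction

Consider a matrix $B^\circ$ and numbers $\eta_1,\dots,\eta_N$ such that

$$B^\circ=\begin{pmatrix}T&-u\\\omega e_N^{\mathrm T}&0\end{pmatrix},\qquad\eta_{i+1}=u_{i+1}-T_{i+1,i}\,\eta_i,\qquad\omega\eta_N=0.\tag{6}$$

Put $w_i=u-\eta_iTe_i$. Let $D$ be the $N\times N$ matrix with rows $w_i^{\mathrm T}$, and assume that every $D_{ii}\ne0$.

In the state with index $i$, $H=I$ and $\eta=\eta_i$, Lemma 2 gives $w=w_i$, $\phi=0$ and $\eta'=\eta_{i+1}$. These states therefore form a cycle.

For each $i$, define a linear map $(t,\xi)\mapsto(t',\xi')$ on $\mathbb R^N\times\mathbb R$ as follows. The vector $t'$ differs from $t$ only in coordinate $i$, and

$$w_i^{\mathrm T}t'=\omega\,(t_N-[i=N]\,\xi),\tag{7a}$$

$$\xi'=(Tt)_{i+1}-T_{i+1,i}\,\xi+\eta_iu_{i+1}t_i+\eta_i\eta_{i+1}(t_i'-t_i).\tag{7b}$$

Here $[\cdot]$ is the indicator. Let $\mathcal L$ be the composition of these maps in the order $i=1,\dots,N$.

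The next lemma is an instance of attraction to a manifold of fixed points (cf. Hirsch et al., 1977). We prove it directly.

**Lemma 3.** *Suppose $\mathcal L$ has spectral radius less than one, and let $\gamma\in(0,1)$. There is a neighbourhood of $(B^\circ,I,\eta_1)$ with the following property. If a run reaches a state with index $1$ whose $(B,H,\eta)$ lies in this neighbourhood, then from that step on $\|\tilde q\|$ is bounded away from zero and $\|\bar r_k\|\ge(1-\gamma)|\nu|$. Moreover, each subsequence $(\bar r_{k+jN})_j$ converges.*

*Proof.* For $t\in\mathbb R^N$, let $E(t)=\exp(e_dt^{\mathrm T}-te_d^{\mathrm T})$. The orthogonal matrices near $I$ have smooth coordinates $(R,t)$ given by $H=E(t)\,\mathrm{diag}(\exp R,1)$, where $R$ is skew-symmetric. Put $v=(t,\eta-\eta_1)$.

Since all $D_{ii}\ne0$, applying Lemma 2 for $N$ steps defines a smooth map $(R,v)\mapsto(R',v')$ near $(0,0)$, depending smoothly on $B$. Write $v'=\Phi(R,v,B)$. The origin is fixed when $B=B^\circ$.

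We first show that $\partial_v\Phi(0,0,B^\circ)=\mathcal L$. Consider step $i$ with $\eta=\eta_i+\xi$. To first order, $h_j=e_j+t_je_d$ and $n=e_d-t$, so

$$w=w_i+T(t-\xi e_i)+\eta_it_iu+\omega(t_N-[i=N]\xi)\,e_d.$$

Thus $D_{ii}\phi=\omega(t_N-[i=N]\xi)-w_i^{\mathrm T}t$. To first order, the new frame has $R=0$ and $t'=t+\phi e_i$, which gives (7a). Expanding the formula for $\eta'$ gives (7b).

Next we control the change in $R$. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_N)$ be the angles of one period. The new frame is $HE(\phi_1e_1)\cdots E(\phi_Ne_N)$. Its coordinates $(R',t')$ are smooth functions of $(R,t,\boldsymbol\phi)$. They equal $(R,t)$ at $\boldsymbol\phi=0$, and their derivative in $\boldsymbol\phi$ at the origin is $(0,I)$. For any $\alpha>0$, the mean value theorem therefore gives, in a small enough neighbourhood,

$$\|\boldsymbol\phi\|\le2\|t'-t\|,\qquad\|R'-R\|\le\alpha\|t'-t\|.\tag{8}$$

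Choose a norm $|\cdot|$ in which $\mathcal L$ is a strict contraction. On a small convex neighbourhood, there are $\vartheta_0<1$ and $K$ such that successive periods satisfy

$$|v''-v'|\le\vartheta_0|v'-v|+K\|R'-R\|.$$

Taking $\alpha$ small in (8) gives $|v''-v'|\le\vartheta|v'-v|$ for some $\vartheta<1$.

The first increment tends to zero as $(B,H,\eta)\to(B^\circ,I,\eta_1)$. For data close enough to this point, induction shows that the orbit stays in the neighbourhood and that its increments decay geometrically. So $(R,v)$ converges, and by (8) the sum of the absolute values of all angles is as small as we wish.

The product of the factors $\cos\phi-\eta\sin\phi$ therefore converges, and all its partial products exceed $1-\gamma$. Finally, at each step $\|\tilde q\|$ is at least the current value of $|\nu\,w^{\mathrm T}h_i|$, and $w^{\mathrm T}h_i$ stays close to $D_{ii}$. □

If $B=AM$ and no earlier step broke down, the conclusion of Lemma 3 means that the run is trapped. Indeed, $r_{k+1}=(I-B)\bar r_k$, $\|r_k\|\ge\|\bar r_k\|$ and $x_k=A^{-1}(b-r_k)$.

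## B Proofs

### B.1 The convergence results

The following estimate is a form of Wielandt's inequality.

**Lemma 4.** *Let $(A,M)\in\mathcal P(\kappa,\chi)$ and $\rho>0$. If a polynomial $\pi$ satisfies $0\le\pi\le\rho$ on $[1/\kappa,1]$, then $\|\pi(B)\|\le\rho\sqrt{1+(\chi-1)^2/4}$.*

*Proof.* Given $v$, put $a=\pi(B)v/\rho$ and $a'=v-a$. The matrix $B$ is self-adjoint in the $M$-inner product, so $a^{\mathrm T}Ma'\ge0$. A positive multiple of $M$ lies within $\sigma=(\chi-1)/(\chi+1)$ of $I$. Hence $a^{\mathrm T}a'\ge-\sigma\|a\|\|a'\|$, and

$$\|v\|^2\ge\|a\|^2-2\sigma\|a\|\|a'\|+\|a'\|^2\ge(1-\sigma^2)\|a\|^2.$$

It remains to note that $(1-\sigma^2)^{-1}=1+(\chi-1)^2/(4\chi)$. □

***Proof of Theorem 1.*** (i) By (4), $\|r_{k+1}\|\le\|I-B\|\,\|r_k\|$. Lemma 4 gives

$$\|I-B\|\le(1-1/\kappa)\sqrt{1+1/\kappa}\le1-1/(2\kappa).$$

(ii) By (4), the vectors $q_1,\dots,q_s$ form an orthonormal basis of $\mathcal K=\mathrm{span}\{Br_0,\dots,B^sr_0\}$, and $\bar r_s$ is the shortest vector in $r_0+\mathcal K$. So $\|\bar r_s\|\le\|\pi(B)r_0\|$ whenever $\deg\pi\le s$ and $\pi(0)=1$. With the Chebyshev polynomial $\mathcal T_s$, take

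$$\pi(\lambda)=\frac{1+\mathcal T_s\big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\big)}{1+\mathcal T_s\big(\frac{\kappa+1}{\kappa-1}\big)}.$$

Since $\mathcal T_s(1+x)\ge1+s^2x$ for $x\ge0$, we have $0\le\pi\le(1+s^2/\kappa)^{-1}$ on $[1/\kappa,1]$. Two applications of Lemma 4 give

$$\|r_{s+1}\|\le\Big(1-\frac1\kappa\Big)\frac{1+(\chi-1)^2/4}{1+s^2/\kappa}\,\|r_0\|\le\Big(1-\frac1\kappa\Big)\|r_0\|.\qquad\square$$

***Proof of Proposition 1.*** Assume that the run does not terminate. Then $d=s+1$, since $d\le s$ would give $\bar r_d=0$.

Any $s+1$ consecutive $q_k$ are orthonormal, so $q_{k+d}=\pm q_k$. By (4), $B$ is upper Hessenberg in the basis $q_1,\dots,q_d$. For $k\ge s$, the vector $\bar r_k$ is a multiple of $q_{k+1}$, and (4) gives $\|\bar r_{k+1}\|=|q_{k+2}^{\mathrm T}Bq_{k+1}|\,\|\bar r_k\|$. In that basis, the factor over $d$ steps is

$$\Big|B_{1d}\prod_{j\le s}B_{j+1,j}\Big|=\big|(B-\tfrac12I)_{1d}\big|\,\big|\big((B-\tfrac12I)^s\big)_{d1}\big|\le\frac{\sqrt\chi}2\cdot\frac{\sqrt\chi}{2^s}<1.\qquad\square$$

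### B.2 The threshold for failure

We build the data of (6) from blocks. Let $T_j=\frac14\,\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{j\times j}$, and put

$$T=\mathrm{diag}(\underbrace{T_2,\dots,T_2}_{J\text{ filler blocks}},\,T_c).$$

The *core* $T_c$ is $T_3$ if $s$ is even and $T_2$ if $s$ is odd. The number $J\ge0$ is chosen so that $T$ has order $N$. The core creates the cycle, and the fillers occupy the remaining memory.

We prescribe $\eta$ and define $u$ by (6). On each filler block, take $\eta=\rho(68,-4)$ with $\rho>0$. This gives $u=\rho(68,-21)$ and the diagonal entries $34\rho,-19\rho$ of $D$. On the core we use the following data, where $D_c$ is the core block of $D$ and $m=e_N^{\mathrm T}T^{-1}u$.

| Core | $\eta_c$ | $u_c$ | $D_c$ | $m$ |
|---|---|---|---|---|
| $T_2$ | $(1,0)$ | $(1,-\frac14)$ | $\frac14\begin{pmatrix}2&0\\4&-1\end{pmatrix}$ | $\frac23$ |
| $T_3$ | $(1,-\frac14,0)$ | $(1,-\frac12,\frac1{16})$ | $\frac1{16}\begin{pmatrix}8&-4&1\\15&-6&0\\16&-8&1\end{pmatrix}$ | $\frac3{16}$ |

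Now replace $(u,\eta,\omega)$ in (6) by $(\varepsilon u,\varepsilon\eta,\varepsilon\theta)$. The factor $\varepsilon$ cancels from (7a), and the last two terms of (7b) are $O(\varepsilon^2)$. As $\varepsilon\to0$, the map $\mathcal L$ therefore tends to the composition $\mathcal L_0$ of the steps

$$w_i^{\mathrm T}t'=\theta(t_N-[i=N]\xi),\qquad\xi'=(Tt)_{i+1}-T_{i+1,i}\,\xi.\tag{9}$$

The next lemma is the reason why $C$ does not depend on $s$.

**Lemma 5.** *There is an absolute constant $\theta\in(0,1]$ such that $\mathcal L_0$ has spectral radius less than one for all $s\ge2$ and all $\rho>0$.*

*Proof.* Suppose $(t,\xi_1)\ne0$ is a complex eigenvector whose eigenvalue $z$ has $|z|\ge1$. After step $i$, the vector is

$$t^{(i)}=(zt_1,\dots,zt_i,t_{i+1},\dots,t_N).$$

Let $\xi_i$ be the scalar that enters step $i$.

*Eliminating $\xi$.* Since $N\ge3$ and $T$ is tridiagonal, step $N$ gives $z\xi_1=z(Tt)_1$. In particular $t\neq0$. The other steps give $\xi_{i+1}=(Tt)_{i+1}-T_{i+1,i}\xi_i$. Writing $t_c$ for the core part of $t$, we obtain

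$$\xi_N=\psi^{\mathrm T}t_c:=\sum_{j\in\text{core}}4^{j-N}(Tt)_j.$$

*The core.* Let $\Sigma=\sum_{j\le2J}u_jt_j$ and $\zeta=1/z$. Split $D_c=D_L+D_U$, where $D_U$ is the strictly upper triangular part. Let $\mathbf 1$ be the all-ones vector, and regard $e_N$ as a core vector. After division by $z$, the core equations in (9) read

$$\big[D_L+\zeta D_U-\theta\zeta(\mathbf 1e_N^{\mathrm T}-e_N\psi^{\mathrm T})\big]t_c=-\Sigma\,\mathbf 1.\tag{10}$$

At $\theta=0$, the determinant is $-1/8$ for $T_2$ and $(36\zeta-48)/16^3$ for $T_3$. So the matrix is invertible for $|\zeta|\le1$ and $0\le\theta\le\theta_0$, with an absolute $\theta_0>0$.

Put $\sigma_i=u^{\mathrm T}t^{(i)}-\theta t_N$. Since $w_N=u$, step $N$ says that $z\,u^{\mathrm T}t=\theta(t_N-\psi^{\mathrm T}t_c)$. With (10), this gives

$$\sigma_0=\theta\big[\zeta(t_N-\psi^{\mathrm T}t_c)-t_N\big]=\theta\,\ell(\zeta,\theta)\,\Sigma.\tag{11}$$

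Here $\ell$ is the value of the bracket on the solution of (10) with $\Sigma=1$. It is a rational function with real coefficients. It depends only on the core and has no pole for $|\zeta|\le1$, $0\le\theta\le\theta_0$.

We compute $\ell(1,0)$. At this point, row $i$ of (10) is $\Sigma+u_c^{\mathrm T}t_c=\eta_i(Tt)_i$. The last row shows that the left side vanishes. The other core values $\eta_i$ are nonzero, so $T_ct_c=(\psi^{\mathrm T}t_c)e_N$. Hence $\Sigma=-m\,\psi^{\mathrm T}t_c$, and $\ell(1,0)=1/m>0$.

After decreasing $\theta_0$, there is therefore an absolute $K$ such that

$$0<\ell(1,\theta)\le K,\qquad|\ell(\zeta,\theta)-\ell(1,\theta)|\le K|\zeta-1|\le K|z-1|.\tag{12}$$

Fix $\theta=\min\{1,\theta_0,1/(4K)\}$.

*The fillers.* For $i\le2J$, equation (9) says that $\sigma_i=\eta_i(Tt^{(i)})_i$. By definition, we also have $\sigma_i-\sigma_{i-1}=(z-1)u_it_i$. On a block $\{j,j+1\}$, with $(a_1,a_2)=\rho(t_j,t_{j+1})$, these equations become

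$$\sigma_j=17(2za_1-a_2),\qquad\sigma_j-\sigma_{j-1}=68(z-1)a_1,$$

$$\sigma_{j+1}=z(a_1-2a_2),\qquad\sigma_{j+1}-\sigma_j=-21(z-1)a_2.$$

They imply $33za_1=(19z-4)a_2$. So $(a_1,a_2)=(19z-4,\,33z)\,a$ for some $a\in\mathbb C$, and

$$\sigma_{j-1}=-17(2z-1)(19z-16)\,a,\qquad\sigma_{j+1}=-z(47z+4)\,a.$$

Because $|z|\ge1$, it follows that

$$|\sigma_{j+1}|\le51|z|^2|a|\le|\sigma_{j-1}|.\tag{13}$$

Thus no filler amplifies $\sigma$. The block contributes $68a_1-21a_2=(599z-272)a$ to $\Sigma$.

*The contradiction.* There are three cases.

If $\Sigma=0$, then (10) and (11) give $t_c=0$ and $\sigma_0=0$. By (13), every filler has $a=0$. So $t=0$, which is impossible. This case includes $J=0$.

If $\Sigma\ne0$ and $z=1$, then every filler has $a=-\sigma_0/51$. Hence $\Sigma=-\frac{327}{51}J\,\theta\,\ell(1,\theta)\,\Sigma$. This is impossible by (12).

Finally, let $\Sigma\ne0$ and $z\ne1$, and write $\ell=\ell(\zeta,\theta)$. We have $\sigma_{2J}=\sigma_0+(z-1)\Sigma$, and (13) gives $|\sigma_{2J}|\le|\sigma_0|$. By (11), this means $|z-1+\theta\ell|\le\theta|\ell|$. On the other hand, $|z|\ge1$ implies $2\,\mathrm{Re}(z-1)\ge-|z-1|^2$. So (12) gives

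$$|z-1+\theta\ell|^2-\theta^2|\ell|^2=|z-1|^2+2\theta\,\mathrm{Re}\big((z-1)\bar\ell\,\big)\ge(1-3\theta K)|z-1|^2>0,$$

a contradiction. □

***Proof of Theorem 2.*** Take $\theta$ from Lemma 5 and fix $s$. In this proof, constants in $O(\cdot)$ may depend on $s$.

*Step 1: linking the blocks.* Choose $\rho$ so small that $\|u\|<2$. Replace each zero on the sub- and superdiagonal of $T$ by $-\tau$. Keep $\eta$, and recompute $u$ from (6). By continuity, for small $\tau>0$ we still have all $D_{ii}\ne0$, the spectral radius of $\mathcal L_0$ is still less than one, and

$$\mathrm{spec}(T)\subset(\tfrac18,\tfrac78),\qquad\|u\|<2,\qquad m>\tfrac18.$$

The matrix $T$ is now SPD and tridiagonal with a negative subdiagonal. Its eigenvalues are therefore simple, and all entries of $T^{-1}$ are positive. For all small $\varepsilon>0$, Lemma 3 applies to

$$B_\varepsilon=\begin{pmatrix}T&-\varepsilon u\\\varepsilon\theta e_N^{\mathrm T}&0\end{pmatrix}$$

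with the cycle $\varepsilon\eta$.

*Step 2: spectrum and preconditioner.* Let

$$Z=\begin{pmatrix}0&T^{-1}u\\\theta e_N^{\mathrm T}T^{-1}&0\end{pmatrix},\qquad\|Z\|\le16.$$

Direct multiplication gives $(I+\varepsilon Z)^{-1}B_\varepsilon(I+\varepsilon Z)=\mathrm{diag}(T,0)+O(\varepsilon^2)$. The matrix $\mathrm{diag}(T,0)$ is symmetric with simple eigenvalues. So $B_\varepsilon$ has simple real eigenvalues and an eigenvector matrix $X=(I+\varepsilon Z)(W+O(\varepsilon^2))$, where $W$ is orthogonal. For small $\varepsilon$, this gives $\mathrm{cond}(X)^2<1+65\varepsilon$.

All eigenvalues but one lie in $(\frac18,\frac78)$. The remaining eigenvalue $\mu$ tends to zero and satisfies

$$\mu=\theta\varepsilon^2\,e_N^{\mathrm T}(T-\mu I)^{-1}u=\theta m\varepsilon^2(1+o(1))>\theta\varepsilon^2/9.$$

Set $\varepsilon=3/\sqrt{\theta\kappa}$ and $C=195/\sqrt\theta$. For large $\kappa$, the spectrum lies in $(1/\kappa,1)$ and $\mathrm{cond}(X)^2<1+C/\sqrt\kappa$. Since the eigenvalues are simple, the same holds for all matrices near $B_\varepsilon$. By (5), these matrices come from pairs that satisfy (i) with strict inequalities.

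*Step 3: reaching the cycle from an empty memory.* For $c\in\mathbb R$, put

$$y=T^{-1}(u+ce_1),\qquad r_0=\varepsilon y+e_d,\qquad B=B_\varepsilon-\theta\varepsilon^2y_N\,e_de_d^{\mathrm T}.$$

Then $B$ is upper Hessenberg with a nonzero subdiagonal, and $Br_0=\varepsilon ce_1$.

Each $y_j$ is a strictly increasing affine function of $c$, and $y_N$ vanishes at $c_0=-m/(T^{-1})_{N1}\ne0$. So for $c\ne c_0$ close to $c_0$, both $c$ and all the $y_j$ are nonzero. Increase $\kappa_0(s)$ so that $\|r_0\|<1.001$ whenever $|c-c_0|\le1$.

Lemma 1 with unlimited memory shows that the full-memory AM reaches $\bar r_d=0$ without breakdown. This gives $r_{d+1}=0$, which is (iii).

For ST-AM($s$), Lemma 1 gives $\|\bar r_k\|\ge1$ for $k\le s$. At step $s$, it gives the state with index $N$, $H=I$, $\nu=1$ and $\eta=\varepsilon y_N$. As $c\to c_0$, this state tends to the state of the cycle with index $N$, and $B\to B_\varepsilon$. For $c$ close enough to $c_0$, the next state therefore has $\nu>0.999$ and lies in the neighbourhood of Lemma 3 for $\gamma=0.001$. The run is trapped, and for all $k$,

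$$\|\bar r_k\|\ge0.999^2>0.99\|r_0\|.$$

*Step 4: openness.* Perturb $(A,M,r_0)$ slightly. Then $q_1,\dots,q_s$ and $\bar r_s$ change continuously. So does the frame obtained by completing these vectors with $e_N,e_d$ and applying Gram–Schmidt. The argument above uses finitely many strict inequalities and one entry into an open neighbourhood, and all of these persist. □

### B.3 Failure for most right-hand sides

***Proof of Theorem 3.*** Choose $\gamma_0>0$ such that the set $\mathcal S$ of unit vectors with all coordinates at least $\gamma_0$ in modulus has probability greater than $1-\delta$. Below, $\tau\to0$, and all estimates are uniform over $r_0\in\mathcal S$.

*Step 1: the matrix.* For $j\le N$, put

$$\lambda_j=\tau^{4^{j-1}-1},\qquad u_j=\prod_{l=j}^N\tau\lambda_l.$$

Let $T$ be upper triangular, with $T_{jj}=\lambda_j$ and $T_{ji}=u_j/u_i$ for $j<i$. Define

$$B_\mu=\begin{pmatrix}T&-u\\0&\mu\end{pmatrix},\qquad0\le\mu\le\lambda_N/2.$$

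The off-diagonal entries in row $j$ have modulus at most $\tau\lambda_j$. Back substitution thus gives an upper triangular eigenvector matrix $X=I+O(\tau)$. By (5), for small $\tau$ and every such $\mu>0$, the matrix $B_\mu$ comes from a pair in $\mathcal P(1/\mu,\chi)$. We first analyse $\mu=0$.

*Step 2: the frame is almost independent of $r_0$.* For $r_0\in\mathcal S$ and small $\tau$, the coordinates of $a=X^{-1}r_0$ have modulus between $\gamma_0/2$ and $2$. For $j\le N$, the space $\mathcal K_j=\mathrm{span}\{B_0r_0,\dots,B_0^jr_0\}\subset\mathbb R^N$ has dimension $j$. It consists of the vectors

$$X\sum_{i\le N}\lambda_ia_i\pi(\lambda_i)e_i,\qquad\deg\pi<j.$$

Lagrange interpolation at $\lambda_1,\dots,\lambda_j$ gives $|\pi(\lambda_i)|=O(\max_{l\le j}|\pi(\lambda_l)|)$ for $i>j$, because each factor in the Lagrange basis has modulus at most $2$. Since $X$ is upper triangular and close to $I$, every unit vector of $\mathcal K_j$ has $i$-th coordinate $O(\lambda_i/\lambda_j)$ for $i>j$.

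Let $F$ be the orthogonal $N\times N$ matrix whose first $j$ columns span $\mathcal K_j$ for each $j$, with nonnegative diagonal. We claim that

$$F_{ij},\ F_{ji}=O(\lambda_i/\lambda_{i-1})\qquad(j<i).\tag{14}$$

The first bound was just proved. For the second, the same estimate shows that $\mathcal K_{i-1}$ contains a vector $e_j+O(\lambda_i/\lambda_{i-1})$, and column $i$ of $F$ is orthogonal to it.

Put $U=\mathrm{diag}(u_1,\dots,u_N)$. For $j<i$,

$$\frac{u_i}{u_j}\cdot\frac{\lambda_i}{\lambda_{i-1}}\le\tau^{\,3\cdot4^{i-2}-(4^{i-1}-1)/3}\le\tau^2.$$

By (14), the matrices $F$, $U^{-1}FU$ and $U^{-1}F^{\mathrm T}U$ all tend to $I$.

*Step 3: the cycle in this frame is attracting.* In the basis $\mathrm{diag}(F,1)$, the matrix $B_0$ has the form (6), with $\omega=0$, $\tilde T=F^{\mathrm T}TF$ and $\tilde u=F^{\mathrm T}u$. The matrix $\tilde T$ is upper Hessenberg with a nonzero subdiagonal.

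Let $S$ be the strictly upper triangular matrix of ones. Step 2 gives

$$U^{-1}\tilde TU\to e_1e_1^{\mathrm T}+S,\qquad U^{-1}\tilde u\to\mathbf 1.$$

The cyclic product $\Pi=\prod_{i=1}^N(-\tilde T_{i+1,i})$ is invariant under diagonal similarity, so $\Pi\to0$. The recursion in (6) therefore has a unique periodic solution $\eta$, and

$$U^{-1}\eta\to(0,1,\dots,1)^{\mathrm T},\qquad DU^{-1}\to I+S.$$

Since $\omega=0$, the map $\mathcal L$ is block triangular. Its $\xi$-block is $\Pi$. By (7a), its $t$-block is the Gauss–Seidel iteration matrix of $D$. This is similar to the Gauss–Seidel matrix of $DU^{-1}$, which tends to the nilpotent matrix $-S$.

Fix $\tau$ small. Then, for every $r_0\in\mathcal S$, we have $|\Pi|<1$ and Lemma 3 applies to this cycle. Also, all coordinates of $r_0$ in the new basis are nonzero.

*Step 4: almost every run approaches its cycle.* Rescale $r_0$ so that it equals $y+e_d$ in the new basis, with $y\in\mathbb R^N$. Then $\tilde Ty-\tilde u=ce_1$ for some $c\ne0$. By Lemma 1, the state at step $s$ has index $N$, $H=I$ and $\eta=y_N$.

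The range of $B_0$ lies in $\mathbb R^N$, so Lemma 2 gives $\phi=0$ and $\eta'=\tilde u_{i+1}-\tilde T_{i+1,i}\eta$. This holds as long as the denominators $\tilde u_i-\eta\tilde T_{ii}$ are nonzero. If they never vanish, the states converge to the cycle, because $|\Pi|<1$.

We show that they vanish only for a null set of $r_0\in\mathcal S$. Fix the line spanned by $B_0r_0$. This fixes $F$, $\tilde T$, $\tilde u$ and the cycle, and leaves only $c$ free. The number $y_N$ is affine in $c$ with slope $(\tilde T^{-1})_{N1}\ne0$. Each denominator is affine in $y_N$, and it equals some $D_{ii}\ne0$ when $y_N=\eta_N$. So only countably many values of $c$ are exceptional on each line. By polar coordinates, the exceptional vectors $B_0r_0$ form a null set in $\mathbb R^N$. Since $B_0$ maps the hyperplane $e_d+\mathbb R^N$ affinely and bijectively onto $\mathbb R^N$, the exceptional directions $r_0$ form a null set too.

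*Step 5: passing to $\mu>0$.* Choose a compact set $\mathcal S'\subset\mathcal S$ of nonexceptional unit vectors with probability at least $1-\delta$. For $r_0\in\mathcal S'$ and $\mu=0$, the run satisfies $e_d^{\mathrm T}\bar r_k=e_d^{\mathrm T}r_0$ at every step. After finitely many steps without breakdown, it enters the neighbourhood of Lemma 3 for $\gamma=1/4$, with $\nu=e_d^{\mathrm T}r_0$.

By continuity, runs with nearby $(r_0,\mu)$ enter the same neighbourhood. Up to that step they satisfy $\|\bar r_k\|\ge\frac34|e_d^{\mathrm T}r_0|$, and they arrive with $|\nu|\ge\frac34|e_d^{\mathrm T}r_0|$. By Lemma 3, those with $\mu>0$ are trapped and satisfy $\|r_k\|\ge\frac9{16}|e_d^{\mathrm T}r_0|$ for all $k$.

Since $\mathcal S'$ is compact, a single $\mu>0$ works for all $r_0\in\mathcal S'$. The theorem follows with $\kappa=1/\mu$ and $e=e_d$. □
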